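\documentclass[reprint,amsfonts,amssymb,amsmath,nofootinbib,pra,twocolumn,floatfix]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\FC}{\mathcal{F}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Rbb}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the exact Fourier-expressivity of quantum extreme learning machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Quantum Extreme Learning Machine (QELM) fits a linear combination of expectation values measured after a fixed quantum reservoir. Xiong \emph{et al.} proved that its Fourier-expressivity is at most $\min\{M,|\Omega|,4^{n_o}\}$, where $M$, $|\Omega|$ and $n_o$ count the observables, the frequencies and the measured qubits. They claimed on numerical grounds that the bound is tight in practice. Here we prove matching lower bounds and show that tightness is governed by the hidden qubits, which do not appear in the bound. With one hidden qubit, the bound is attained for every encoding by almost every reservoir and almost every choice of observables, counting only frequencies present in the encoded state. With two hidden qubits, almost every reservoir attains it for \emph{every} set of Pauli observables. Without hidden qubits the bound can be unattainable: for an explicit family of encodings, no reservoir and no observables exceed a fraction $3/4+o(1)$ of it. We also find the exact value without hidden qubits for local encodings and for polynomially many Pauli observables. Finally, the largest possible expressivity is reached almost surely by local random circuits, and by randomly driven Ising chains, of depth $\mathcal{O}(nM)$ on $n$ qubits.
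\end{abstract}

\maketitle

\section{Introduction}

An extreme learning machine draws a hidden layer at random and trains only a linear output. Its theory starts from a rank statement: for suitable activation functions, $D$ random neurons almost surely interpolate $D$ data points~\cite{huang}. Quantum Extreme Learning Machines (QELMs) replace the hidden layer by a quantum system, the reservoir, and the neurons by expectation values~\cite{fujii,mujal,innocenti}. The corresponding question is how many linearly independent functions such a machine produces.

Building on the Fourier description of quantum models~\cite{schuld}, Xiong \emph{et al.}~\cite{xiong} called this number the Fourier-expressivity $\FC$. Their Theorem~1 states that
\begin{equation}\label{eq:old}
\FC\leq\min\{M,|\Omega|,4^{n_o}\}\,,
\end{equation}
for $M$ observables on $n_o$ measured qubits and an encoding with frequency set $\Omega$. They asked when equality holds and claimed, from numerics, that in practice it always does, in particular for Haar random reservoirs. Their division of QELMs into a full and a partial control regime assumes this equality. They left the role of the hidden qubits for future work.

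To our knowledge, no general matching lower bound has been proved. Innocenti \emph{et al.}~\cite{innocenti} identified the learnable functionals with the span of an effective measurement. Gross and Rieser~\cite{gross} bounded the readout rank through Pauli transfer matrices and showed how the symmetries of Ising models lower it. The risk bounds of Meyer \emph{et al.}~\cite{meyer} take full rank as a hypothesis. The closest result is Proposition~3 of Kim, Bang and Kim~\cite{kim}, in which the rank is almost surely maximal when the encoded operators span a uniformly random subspace of operator space. As those authors point out, this model does not follow from Haar random gates. The difference is large. In Hilbert space dimension $d$, a rotation of operator space has about $d^4/2$ parameters, whereas a reservoir has $d^2$ and preserves the spectrum of every operator. One can sidestep the difficulty with $2n_o$ hidden qubits, since the reservoir can then implement any channel to the measured qubits.

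This work shows that one hidden qubit is necessary and sufficient for Eq.~\eqref{eq:old} to be tight for all encodings (Theorems~\ref{thm:one} and~\ref{thm:fail}). With two hidden qubits the observables need not be chosen at all, as every set of Pauli strings attains the bound (Theorem~\ref{thm:two}). We then identify settings in which no hidden qubit is needed (Theorem~\ref{thm:zero}), and replace Haar random reservoirs by local ones of polynomial depth (Theorem~\ref{thm:local}). Table~\ref{tab} collects the results.

\begin{table*}
\begin{ruledtabular}
\begin{tabular}{lllll}
Hidden qubits & Encoding & Observables & Fourier-expressivity & Result\\ \hline
any & time evolution & any & $\leq\min\{M,|\Omega|,4^{n_o}\}$ & Ref.~\cite{xiong}\\
$n_h\geq1$ & any & generic, on $n_o$ qubits & $=\min\{M,N,4^{n_o}\}$ & Theorem~\ref{thm:one}\\
$n_h\geq2$ & any & any Pauli set & $=\min\{M,N\}$ & Theorem~\ref{thm:two}\\
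$n_h=0$ & explicit, $N\geq4^{n_o}$ & any, on $n_o$ qubits & $\leq(3/4+o(1))\,4^{n_o}$ & Theorem~\ref{thm:fail}\\
any & any & any Pauli set, $M<2^{n-1}$ & $=\min\{M,N^*\}$ & Theorem~\ref{thm:zero}\\
any & local, product state, $n_a\geq8$ & any Pauli set & $=\min\{M,N^*\}$ & Theorem~\ref{thm:zero}
\end{tabular}
\end{ruledtabular}
\caption{\textbf{Summary of results.} Upper bounds hold for every reservoir and equalities for almost every reservoir. $N$ is the number of frequencies present in the encoded state, and $N^*\in\{N-1,N\}$ is defined in Sec.~\ref{sec:zero}.}
\label{tab}
\end{table*}

\section{Background}

We use the framework of Ref.~\cite{xiong}. There are $n_a$ accessible and $n_h$ hidden qubits, and we write $n=n_a+n_h$ and $d=2^n$.
\begin{enumerate}
\item \textbf{Encoding:} An input $x\in\mathcal X$ is mapped to a state $\rho(x)$ of the accessible qubits.
\item \textbf{Reservoir evolution:} A unitary $U_R\in\mathrm U(d)$ produces $\widetilde\rho(x)=U_R(\rho(x)\otimes|0\rangle\langle0|)U_R^\dagger$.
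\item \textbf{Readout:} Hermitian observables $O_1,\dots,O_M$, acting on a fixed set of $n_o\geq1$ qubits, are measured.
\item \textbf{Linear regression:} The prediction is $f_{\bm\eta}(x)=\sum_j\eta_j\Tr[O_j\widetilde\rho(x)]$ with $\bm\eta\in\Rbb^M$.
\end{enumerate}
The Fourier-expressivity $\FC$ is the dimension of the function space $\{f_{\bm\eta}:\bm\eta\in\Rbb^M\}$. The encoding enters it only through the following space.

\begin{definition}[Encoded space]
The encoded space is $\VC=\spn_\Rbb\{\rho(x)\otimes|0\rangle\langle0|:x\in\mathcal X\}$, and $N=\dim\VC$.
\end{definition}

For a time-evolution encoding with $x$ ranging over an interval,
\begin{equation}
\rho(x)=e^{iHx}\rho_0e^{-iHx}=\sum_{\omega\in\Omega}e^{i\omega x}\hat\rho_\omega\,.
\end{equation}
Here $\Omega$ is the set of differences of eigenvalues of $H$, and $\hat\rho_\omega=\sum_{\lambda-\lambda'=\omega}\Pi_\lambda\rho_0\Pi_{\lambda'}$, where $\Pi_\lambda$ are the spectral projectors of $H$. The $\hat\rho_\omega$ are mutually orthogonal and the exponentials are linearly independent. Hence $N$ is the number of frequencies with $\hat\rho_\omega\neq0$. In particular,
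\begin{equation}
N=|\Omega|
\end{equation}
whenever $\rho_0$ is pure and overlaps every eigenspace of $H$. A frequency with $\hat\rho_\omega=0$ is absent from every prediction, so $N$ is the appropriate count in general, and Eq.~\eqref{eq:old} holds with $N$ in place of $|\Omega|$.

Below, ``any encoding'' means any nonempty family of states $\rho(x)$. This includes vector inputs, data re-uploading and quantum data. ``Almost every'' refers to the Haar measure for reservoirs and to the Lebesgue measure for observables.

\section{Saturation of the expressivity bound}

\subsection{One hidden qubit}

Our first result turns Eq.~\eqref{eq:old} into an equality over the whole range of its parameters.

\begin{theorem}[Exact Fourier-expressivity]\label{thm:one}
Consider a QELM with any encoding and $n_h\geq1$. Let $M\geq1$ and $1\leq n_o\leq n$. For almost every reservoir and almost every choice of $M$ observables on the measured qubits,
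\begin{equation}\label{eq:exact}
\FC=\min\{M,N,4^{n_o}\}\,.
\end{equation}
There is also a set of at most $M$ Pauli strings on the measured qubits for which Eq.~\eqref{eq:exact} holds for almost every reservoir.
\end{theorem}

A proof is given in Appendix~\ref{app:one}. The idea is as follows. Expressivity is lost when the reservoir rotates a nonzero $A\in\VC$ into an operator orthogonal to all the observables. For each $A$ we bound the dimension of the set of reservoirs that do so, and we then add the dimension of the family of possible $A$. Operators of low rank are the easiest to hide, but they form small families. A hidden qubit confines $\VC$ to half of the Hilbert space, which makes these families small enough.

\subsection{Prescribed observables}

In an experiment the observables are usually dictated by the hardware. Some condition on them is unavoidable. For example, let $|u\rangle\in\Cbb^d$ be a fixed unit vector. The observables $|u\rangle\langle v|+|v\rangle\langle u|$, with $|v\rangle\in\Cbb^d$, span $2d-1$ dimensions. Their compressions to any subspace have the same form, so they give $\FC\leq2^{n_a+1}-1$ however many hidden qubits are used. The following quantity measures such a preference for particular vectors.

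\begin{definition}[Coherence of a readout]\label{def:mu}
Let $B_1,\dots,B_m$ be a Hilbert--Schmidt orthonormal basis of $\spn_\Rbb\{\IC,O_1,\dots,O_M\}$, where $\IC$ is the identity. The coherence of the observables is
\begin{equation}
\mu=\frac dm\,\Big\|\sum_{j=1}^mB_j^2\Big\|_\infty\geq1\,.
\end{equation}
\end{definition}

The sum does not depend on the basis. Every set of Pauli strings has $\mu=1$, and so does the set of computational basis projectors of any subset of the qubits.

\begin{theorem}[Saturation for prescribed observables]\label{thm:two}
Consider a QELM with any encoding and $M$ linearly independent observables of coherence $\mu$. If $n_h\geq2+\log_2\mu$, then for almost every reservoir
\begin{equation}\label{eq:two}
\FC=\min\{M,N\}\,.
\end{equation}
In particular, if $n_h\geq2$, almost every reservoir satisfies Eq.~\eqref{eq:two} for all sets of distinct Pauli strings simultaneously. If $1\leq n_h<2+\log_2\mu$, then for almost every reservoir $\FC\geq\lfloor2^{n_h-2}\mu^{-1}\min\{M,N\}\rfloor$.
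\end{theorem}

This is proved in Appendix~\ref{app:two}. Independence forces $M\leq4^{n_o}$, so Eq.~\eqref{eq:two} is again equality in Eq.~\eqref{eq:old}.

Theorem~\ref{thm:two} removes the independence assumption behind the control regimes of Ref.~\cite{xiong}. With two hidden qubits and $N=|\Omega|$, any $|\Omega|$ Pauli strings represent every real Fourier series with frequencies in $\Omega$. Any smaller set of Pauli strings gives linearly independent functions. Taking $\mathcal X$ to be a training set, we also obtain an interpolation theorem: if $D$ training states are linearly independent, then any $D$ Pauli strings almost surely fit arbitrary labels.

\subsection{Role of hidden qubits}\label{sec:zero}

The hidden qubit in Theorem~\ref{thm:one} cannot be dropped, even if the reservoir and the observables are optimized.

\begin{theorem}[Failure without hidden qubits]\label{thm:fail}
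Let $n_h=0$ and $\rho_0=|+\rangle\langle+|^{\otimes n}$. In each case below there is a diagonal generator $H$ for which the stated bound on $\FC$ holds for every reservoir and any number of observables on $n_o$ qubits.
\begin{enumerate}
\item[(a)] If $n=3j$ and $n_o=2j$, then $N=|\Omega|\geq4^{n_o}$, but
\begin{equation}
\FC\leq\big(\tfrac34+2^{1-j}\big)\,4^{n_o}\,.
\end{equation}
\item[(b)] If $n\geq4$ and $n_o=n-1$, then $N=|\Omega|=2^{n+2}-5<4^{n_o}$, but $\FC\leq|\Omega|-2$.
\end{enumerate}
\end{theorem}

The generators, given in Appendix~\ref{app:fail}, have an equally spaced spectrum together with a few widely separated levels. The additional frequencies are then carried by operators that involve one small subspace, and no unitary can change this. By Theorem~\ref{thm:one}, a single extra qubit in the state $|0\rangle$ restores the missing quarter of the expressivity in (a), without any additional qubit being measured.

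Many common QELMs escape this obstruction, up to one correction. If $\IC\in\VC$, which requires $n_h=0$, then traceless observables cannot detect this direction. Ref.~\cite{xiong} noticed the effect for the exponential encoding, where the constant Fourier coefficient vanishes. For Pauli observables we therefore put $N^*=N-1$ if $\IC\in\VC$ and $\IC$ is not one of the observables, and $N^*=N$ otherwise.

\begin{theorem}[Saturation for any number of hidden qubits]\label{thm:zero}
Consider a QELM with $n_h\geq0$ whose observables are $M$ distinct Pauli strings. For almost every reservoir,
\begin{equation}
\big\lfloor\tfrac19\min\{M,N^*\}\big\rfloor\leq\FC\leq\min\{M,N^*\}\,,
\end{equation}
with equality on the right in each of the following cases.
\begin{enumerate}
\item[(a)] The encoding is arbitrary and $\min\{M,N^*\}<2^{n-1}$.
\item[(b)] The encoding unitary is $\bigotimes_{j=1}^{n_a}e^{iH_jx_j}$, with diagonal single-qubit generators $H_j$ and $n_a\geq8$, and $\rho_0$ is a product state or a pure state with no vanishing amplitude. The $x_j$ may be any real functions of the input.
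\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:zero}. Case (a) covers polynomially many observables for large $n$. By Theorem~\ref{thm:fail}(b), its threshold cannot be raised by a factor of $8$. Case (b) covers Pauli re-uploading and the exponential encoding~\cite{shin}. For instance, take the exponential encoding of $|+\rangle^{\otimes n_a}$ with $n_a\geq8$, and any $M$ non-identity Pauli strings. Almost surely $\FC=\min\{M,3^{n_a}-1\}$ if $n_h=0$, and $\FC=\min\{M,3^{n_a}\}$ if $n_h\geq1$.

\subsection{Local reservoirs}

A Haar random unitary takes exponentially many gates to implement, so we now consider two local reservoirs on a line of $n\geq2$ qubits. A \emph{random brickwork circuit} of depth $L$ has $L$ layers of two-qubit gates, placed alternately on the odd and the even bonds. The gates are drawn from any joint distribution that has a density with respect to the Haar measure. A \emph{randomly driven Ising chain} with $L$ steps is $U_R=\prod_{l=1}^Le^{-iH^{(l)}}$, where
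\begin{equation}
H^{(l)}=\sum_{j=1}^{n-1}J_j^{(l)}Z_jZ_{j+1}+\sum_{j=1}^n\big(B_{z,j}^{(l)}Z_j+B_{x,j}^{(l)}X_j\big)
\end{equation}
and the coefficients have any joint density.

\begin{theorem}[Saturation by local reservoirs]\label{thm:local}
Fix any encoding and any observables, and let $\FC_{\max}\leq M$ be the maximum of $\FC$ over all reservoirs. Then $\FC=\FC_{\max}$ almost surely for a random brickwork circuit with $L\geq16\,n\FC_{\max}$, and for a randomly driven Ising chain with $L\geq240\,n\FC_{\max}$.
\end{theorem}

This is proved in Appendix~\ref{app:local}. Consequently, Theorems~\ref{thm:one}, \ref{thm:two} and~\ref{thm:zero} hold for these reservoirs at depth $\mathcal O(nM)$.

\section{Discussion}

We have shown that the upper bound of Ref.~\cite{xiong} is the exact Fourier-expressivity of a generic QELM as soon as there is one hidden qubit, and that it can be off by a constant factor when there is none. This also describes what hidden qubits contribute to the expressivity. For Pauli readouts, the first can add exponentially many dimensions, and those beyond the second add nothing.

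Two cases remain undecided. The first is a prescribed Pauli set with exactly one hidden qubit, a general encoding and $\min\{M,N\}\geq2^{n_a}$. There we prove half of the bound in general, and the full bound for the complete set of Pauli strings on the measured qubits. The second is evolution under a single time-independent local Hamiltonian. No statement for all Pauli sets is possible for the integrable Ising model of Ref.~\cite{xiong}. That model is diagonal, so with a diagonal encoding all $Z$ strings have constant expectation values.

Finally, $\FC$ is defined through exact expectation values. Our theorems do not bound the number of shots needed to resolve the functions they count. The concentration results of Ref.~\cite{xiong} continue to apply, and the resolvable dimension~\cite{hu,kim} can be much smaller than $\FC$. Lower bounds on the singular values of the feature map of local reservoirs would be a natural next step.

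\clearpage
\onecolumngrid
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Dimension analysis}\label{app:dim}

In this appendix we reduce lower bounds on $\FC$ to a comparison of dimensions. Throughout, $k=2^{n_a}$, $q=2^{n_o}$ and $h=d/q$, and $\mathrm M_d$ denotes the complex $d\times d$ matrices.

\subsection{Expressivity as a rank}

Let $W$ and $V$ be real spaces of Hermitian $d\times d$ matrices. We write $\rk_U(W,V)$ for the rank of the bilinear form $(O,A)\mapsto\Tr[OUAU^\dagger]$ on $W\times V$, and we set $\rk(W,V)=\max_{U\in\mathrm U(d)}\rk_U(W,V)$. With $\WC=\spn_\Rbb\{O_1,\dots,O_M\}$, the prediction $f_{\bm\eta}$ vanishes identically exactly when $\sum_j\eta_jO_j$ is orthogonal to $U_R\VC U_R^\dagger$. Hence
\begin{equation}
\FC=\rk_{U_R}(\WC,\VC)\,.
\end{equation}
The minors of the form are real analytic in $U$, and a nonzero real analytic function on a connected manifold vanishes only on a null set. Therefore $\FC=\rk(\WC,\VC)$ for almost every reservoir. Passing to subspaces of $\WC$ and $\VC$ cannot increase the rank.

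The identity observable can be split off. Let $\VC_0$ be the traceless part of $\VC$, which has dimension $N-1$ because $\VC$ contains a state. If $\WC=\Rbb\IC\oplus W$, the kernel in $\VC$ of the form on $\WC\times\VC$ equals the kernel in $\VC_0$ of the form on $W\times\VC_0$. Thus
\begin{equation}\label{eq:split}
\rk(\Rbb\IC\oplus W,\VC)=1+\rk(W,\VC_0)\,.
\end{equation}

For semialgebraic sets of Hermitian or unitary matrices, $\dim$ denotes real dimension. For constructible subsets of complex varieties it denotes complex dimension. We use the standard relations between the dimensions of a set, its image and its fibres. We also use that the real points of a complex algebraic set of dimension $j$ have real dimension at most $j$~\cite{bcr}. This applies to the Hermitian matrices in $\mathrm M_d$ and to $\mathrm U(d)$ in $\mathrm{GL}_d(\Cbb)$, since both are real forms. We write $W_\Cbb$ for the complex span of $W$.

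\subsection{Matrices of low rank in a subspace}

For a complex matrix space $S$, let $S_{\leq s}$ be the closed cone of its elements of rank at most $s$. We need two bounds on its dimension. The first uses the tangent space to the matrices of fixed rank, a classical tool for such questions~\cite{flanders,eisenbud}.

\begin{lemma}\label{lem:coh}
Let $S\subseteq\mathrm M_d$ have a Hermitian orthonormal basis $B_1,\dots,B_m$ with $\sum_jB_j^2\leq(\mu m/d)\IC$. Then $\dim S_{\leq s}\leq2\mu ms/d$.
\end{lemma}

\begin{proof}
Let $Y$ be an irreducible component of $S_{\leq s}$, and let $B$ be a smooth point of $Y$ whose rank $s'\leq s$ is maximal on $Y$. Near $B$, the set $Y$ lies in the manifold of matrices of rank $s'$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the ranges of $B$ and $B^\dagger$. The tangent space of that manifold at $B$ is $T=\{X:(\IC-\Pi)X(\IC-\Pi')=0\}$, and the orthogonal projector onto $T$ is $P_T(X)=\Pi X+(\IC-\Pi)X\Pi'$. Writing $P_S$ for the orthogonal projector onto $S$, we obtain
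\begin{equation}
\dim Y\leq\dim(S\cap T)\leq\Tr[P_SP_TP_S]=\sum_j\|P_T(B_j)\|_2^2\leq\sum_j\Tr[(\Pi+\Pi')B_j^2]\leq\frac{2\mu ms}d\,,
\end{equation}
where the second inequality holds because $P_SP_TP_S$ is positive semidefinite and acts as the identity on $S\cap T$.
\end{proof}

The second bound holds for every subspace. Its proof first degenerates $S$ to a simpler space, in the spirit of Meshulam's proof~\cite{meshulam} of Flanders' theorem.

\begin{lemma}\label{lem:any}
Let $S\subseteq\mathrm M_k$ have dimension $m$, and let $1\leq r\leq k$. Then $\dim S_{\leq r}\leq r(k-r)+mr/k$.
\end{lemma}

\begin{proof}
Multiply the $j$-th column of every matrix in $S$ by $z^j$. For $z\neq0$ this preserves ranks. As $z\to0$, the subspaces converge in the Grassmannian to an $m$-dimensional space $S'$ that is invariant under these scalings. Hence $S'$ consists of all matrices whose $j$-th column lies in $S_j$ for every $j$, for certain subspaces $S_j\subseteq\Cbb^k$. The dimension of the intersection of a subspace with a fixed closed cone is upper semicontinuous on the Grassmannian, so $\dim S_{\leq r}\leq\dim S'_{\leq r}$. Put $v_j=\dim S_j$, so that $\sum_jv_j=m$, and reorder the columns so that $v_1\leq\dots\leq v_k$.

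A matrix of rank at most $r$ has a set $J$ of exactly $r$ columns such that every other column is a linear combination of \emph{earlier} columns in $J$. For $j\in J$, let $y_j\leq k-r$ be the number of columns outside $J$ that come after $j$. The matrices of $S'$ with a given $J$ depend polynomially on at most $\sum_{j\in J}(v_j+y_j)$ parameters. The inequality $(k-v_j)(k-r-y_j)\geq0$ can be rewritten as
\begin{equation}
v_j+y_j\leq k-r+\frac{v_j(r+y_j)}k\,.
\end{equation}
By the ordering, $v_jy_j\leq\sum_{l\notin J}v_l$, and hence $\sum_{j\in J}v_j(r+y_j)\leq rm$. Summing over $j\in J$ completes the proof.
\end{proof}

\subsection{Invariant subspaces}

The Weyr characteristic of $O\in\mathrm M_d$ is the family of numbers $w_\alpha=\dim(\ker(O-\lambda)\cap\im(O-\lambda)^{i-1})$, indexed by $\alpha=(\lambda,i)$ with $\lambda\in\Cbb$ and $i\geq1$. Equivalently, $w_\alpha$ counts the Jordan blocks with eigenvalue $\lambda$ and size at least $i$, so $\sum_\alpha w_\alpha=d$. By the formula of Frobenius~\cite{gantmacher}, if a square matrix $C$ has Weyr characteristic $(e_\alpha)$, then the solutions $R$ of $OR=RC$ form a space of dimension $\sum_\alpha e_\alpha w_\alpha$. In particular, the similarity class of $O$ has dimension $d^2-\sum_\alpha w_\alpha^2$. The following consequence is standard.

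\begin{lemma}\label{lem:inv}
The $r$-dimensional invariant subspaces of $O$ form a set of dimension at most $\max\sum_\alpha e_\alpha(w_\alpha-e_\alpha)$, where the maximum is over integers $0\leq e_\alpha\leq w_\alpha$ with $\sum_\alpha e_\alpha=r$.
\end{lemma}

\begin{proof}
If $E$ is invariant, the Weyr characteristic of $O|_E$ satisfies $e_\alpha\leq w_\alpha$ by definition, so there are finitely many possibilities for it. Fix one, and fix $C\in\mathrm M_r$ with this characteristic. The corresponding subspaces $E$ are the ranges of the injective solutions of $OR=RC$. The invertible matrices commuting with $C$ form a group of dimension $\sum_\alpha e_\alpha^2$. This group acts freely on the injective solutions by right multiplication and preserves their ranges.
\end{proof}

\subsection{A criterion for maximal rank}

Let $W$ be a real space of Hermitian $d\times d$ matrices with $\dim W=p$. For $1\leq r\leq d-1$, let $\mathrm{Gr}(r,d)$ be the Grassmannian of $r$-dimensional subspaces of $\Cbb^d$, and define
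\begin{equation}\label{eq:cr}
\Gamma_r=\{(O,E)\in W_\Cbb\times\mathrm{Gr}(r,d):OE\subseteq E\}\,,\qquad c_r=p+r(d-r)-\dim\Gamma_r\,.
\end{equation}
A \emph{spectral subspace} of a Hermitian matrix is a sum of some of its full eigenspaces. A \emph{spectral cover} of a real space $V$ of Hermitian matrices is a family of semialgebraic sets $V^{(1)},\dots,V^{(d-1)}$ with union $V\setminus\{0\}$, such that every element of $V^{(r)}$ has a spectral subspace of dimension $r$. Empty members of the family are ignored.

The next proposition transfers a dimension count from the reservoirs to the observables. It adapts to conjugation orbits the double counting behind the symmetry of the geometric rank of a tensor~\cite{kmz}.

\begin{proposition}[Rank criterion]\label{prop:crit}
For every spectral cover of $V$,
\begin{equation}
\dim V-\rk(W,V)\leq\max\Big\{0,\ \max_r\big(\dim V^{(r)}-c_r\big)\Big\}\,.
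\end{equation}
\end{proposition}

\begin{proof}
Fix $A\in V^{(r)}$ with a spectral subspace $E_0$ of dimension $r$, and put $Q=r(d-r)$. We first show that
\begin{equation}\label{eq:ZA}
Z_A=\{g\in\mathrm{GL}_d(\Cbb):\Tr[OgAg^{-1}]=0\ \text{for all }O\in W\}\qquad\text{satisfies}\qquad\dim Z_A\leq d^2-c_r\,.
\end{equation}
Let $\mathfrak n=\{X\in\mathrm M_d:\im X\subseteq E_0\subseteq\ker X\}$, a space of dimension $Q$. For $X\in\mathfrak n$ we have $X^2=XAX=0$, and therefore
\begin{equation}
(\IC+X)A(\IC+X)^{-1}=A+[X,A]\,.
\end{equation}
The map $X\mapsto[X,A]$ is a linear bijection of $\mathfrak n$, because $A$ has disjoint spectra on $E_0$ and $E_0^\perp$.

Consider $Z'=\{(g,X)\in\mathrm{GL}_d(\Cbb)\times\mathfrak n:g(\IC+X)\in Z_A\}$, which is isomorphic to $Z_A\times\mathfrak n$. For fixed $g$, the equations for $X$ are affine. The rank of their linear part is the rank of the trace pairing between $W_\Cbb$ and $g\mathfrak ng^{-1}$. A matrix $O$ annihilates $g\mathfrak ng^{-1}$ under this pairing exactly when it preserves $E=gE_0$. Setting $j(E)=\dim\{O\in W_\Cbb:OE\subseteq E\}$, we see that the fibre of $Z'$ over $g$ is empty or has dimension $Q-p+j(E)$.

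The subspaces $E$ with $j(E)=j$ form a set of dimension at most $\dim\Gamma_r-j$, and the map $g\mapsto gE_0$ has fibres of dimension $d^2-Q$. It follows that
\begin{equation}
\dim Z_A+Q=\dim Z'\leq\max_j\big[(\dim\Gamma_r-j)+(d^2-Q)+(Q-p+j)\big]=d^2-p+\dim\Gamma_r\,,
\end{equation}
which is Eq.~\eqref{eq:ZA}. In particular, $Z_A\cap\mathrm U(d)$ has real dimension at most $d^2-c_r$.

Now let $\delta=\dim V-\rk(W,V)$ and suppose that $\delta\geq1$. Consider the semialgebraic set of pairs $(U,A)\in\mathrm U(d)\times(V\setminus\{0\})$ with $U\in Z_A$. Its fibre over every $U$ has dimension at least $\delta$, so its dimension is at least $d^2+\delta$. Projecting to $A$ instead, its dimension is at most $\max_r(\dim V^{(r)}+d^2-c_r)$. Comparing the two estimates completes the proof.
\end{proof}

We now bound $c_r$ in terms of the coherence.

\begin{proposition}[Rank criterion from coherence]\label{prop:mu}
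Suppose that $\IC\notin W$ and that $W$ has coherence $\mu$ in the sense of Definition~\ref{def:mu}. Let $\dim V=m\leq p$ and $0<\theta\leq1$. If $V$ has a spectral cover with
\begin{equation}\label{eq:theta}
\theta\dim V^{(r)}\leq\frac{r(d-r)}{2\mu}\qquad\text{for all }r\,,
\end{equation}
then $\rk(W,V)\geq\lfloor\theta m\rfloor$.
\end{proposition}

\begin{proof}
Fix $r$, and put $Q=r(d-r)$ and $z=Q/(2\mu)$. We partition $W_\Cbb$ according to the value of $s=\min_{\lambda\in\Cbb}\rank(O-\lambda\IC)$, and write $\sigma=s/d$. The part with a given $s$ lies in the image of $(W_\Cbb\oplus\Cbb\IC)_{\leq s}$ under the projection along $\IC$. By Lemma~\ref{lem:coh}, it has dimension at most $\min\{p,2\mu(p+1)\sigma\}$.

A matrix $O$ in this part has $w_\alpha\leq d-s$ for all $\alpha$. For integers $e_\alpha$ as in Lemma~\ref{lem:inv}, put $x_\alpha=e_\alpha/w_\alpha$ whenever $w_\alpha>0$. Then
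\begin{equation}
\sum_\alpha e_\alpha(w_\alpha-e_\alpha)\leq(d-s)\sum_\alpha w_\alpha x_\alpha(1-x_\alpha)\leq(d-s)\,d\,\frac rd\Big(1-\frac rd\Big)=(1-\sigma)Q\,,
\end{equation}
where the second inequality is Jensen's inequality with weights $w_\alpha/d$. This bounds the fibre of $\Gamma_r$ over $O$. Inserting both bounds into Eq.~\eqref{eq:cr} gives
\begin{equation}
c_r\geq\min_{\sigma\geq0}\Big[\sigma Q+\max\{0,\,p-2\mu(p+1)\sigma\}\Big]=\min\Big\{p,\ \frac{p}{p+1}\,z\Big\}\,,
\end{equation}
since the piecewise linear function is minimized at $\sigma=0$ or at its corner. If $z\geq p+1$, then $pz/(p+1)\geq p$. Otherwise $pz/(p+1)>z-1$. As $c_r$ is an integer, we conclude that $c_r\geq\min\{p,\lfloor z\rfloor\}$.

Finally, let $v=\dim V^{(r)}$, so that $v\leq m\leq p$. By Eq.~\eqref{eq:theta}, $c_r\geq\lfloor\theta v\rfloor$. Hence $v-c_r\leq\lceil(1-\theta)v\rceil\leq m-\lfloor\theta m\rfloor$, and Proposition~\ref{prop:crit} gives the claim.
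\end{proof}

\section{QELMs with hidden qubits}

When $n_h\geq1$, the elements of $\VC$ are supported on a fixed subspace of dimension $k\leq d/2$. For a subspace $V\subseteq\VC$ we use the \emph{rank cover}, in which $V^{(r)}$ consists of the elements of rank $r$, for $1\leq r\leq k$. This is a spectral cover, because the range of a Hermitian matrix is a spectral subspace.

\subsection{Saturation for prescribed observables}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $m=\min\{M,N\}$ and $\theta=\min\{1,d/(4\mu k)\}$, where $d/k=2^{n_h}$. Since $\FC\leq m$ always holds, it suffices to show that $\rk(\WC,\VC)\geq\lfloor\theta m\rfloor$.

The Hermitian $k\times k$ matrices of rank $r$ form a set of dimension $r(2k-r)$. The rank cover of any $V\subseteq\VC$ therefore satisfies
\begin{equation}
\theta\dim V^{(r)}\leq\frac{d}{4\mu k}\,r(2k-r)=\frac r{2\mu}\Big(d-\frac{d}{2k}\,r\Big)\leq\frac{r(d-r)}{2\mu}\,,
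\end{equation}
where the last step uses $d\geq2k$.

If $\IC\notin\WC$, we apply Proposition~\ref{prop:mu} to $W=\WC$ and any $m$-dimensional $V\subseteq\VC$. If $\WC=\Rbb\IC\oplus W$, then $W$ has the same coherence as $\WC$, and we apply the proposition to $W$ and any $(m-1)$-dimensional $V\subseteq\VC_0$. Eq.~\eqref{eq:split} then gives $\rk(\WC,\VC)\geq1+\lfloor\theta(m-1)\rfloor\geq\lfloor\theta m\rfloor$. The simultaneous statement follows because there are finitely many sets of Pauli strings.
\end{proof}

\subsection{Exact Fourier-expressivity with one hidden qubit}\label{app:one}

The coherence bound loses a factor of two when $n_h=1$. We recover it by estimating $c_r$ directly for the space of all observables on the measured qubits, and by using Lemma~\ref{lem:any} for the encoded space.

\begin{proposition}[Complete readout of the measured qubits]\label{prop:full}
Let $n_h\geq1$, and let $\WC_{\rm all}$ be the $q^2$-dimensional space of all observables $B\otimes\IC_h$ on the measured qubits. Then $\rk(\WC_{\rm all},\VC)=\min\{N,q^2\}$.
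\end{proposition}

\begin{proof}
The space $\WC_{\rm all}$ is spanned by Pauli strings, so for $n_h\geq2$ this is a case of Theorem~\ref{thm:two}. Let $n_h=1$, so that $d=qh=2k$. If $h\leq2$, then $n_o\geq n_a$. A permutation of the qubits moves all accessible qubits into the measured set, and gives rank $N$. From now on let $h\geq4$.

Let $W$ be the traceless part of $\WC_{\rm all}$, with $p=q^2-1$, and let $V\subseteq\VC_0$ have dimension $m=\min\{N-1,p\}$. By Eq.~\eqref{eq:split} and Proposition~\ref{prop:crit}, it suffices to show that the rank cover satisfies
\begin{equation}\label{eq:goal}
\dim V^{(r)}\leq c_r\qquad\text{for }1\leq r\leq k\,.
\end{equation}

Partition the traceless matrices $B\in\mathrm M_q$ into finitely many classes according to their Jordan structure, leaving the values of the distinct eigenvalues free. Let $b_1,\dots,b_\ell$ be the nonzero entries of the Weyr characteristic in one class. There are at most $\ell$ distinct eigenvalues, and they obey one linear relation. The class therefore has dimension at most $q^2-\sum_\alpha b_\alpha^2+\ell-1$. The matrix $B\otimes\IC_h$ has Weyr characteristic $(hb_\alpha)$. Define
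\begin{equation}
\Psi(b,e)=hbe-b^2-e^2\,,\qquad\Sigma=\max\sum_{\alpha=1}^\ell\big[1+\Psi(b_\alpha,e_\alpha)\big]\,,
\end{equation}
where the maximum is over $\ell\geq1$ and integers $b_\alpha\geq1$, $e_\alpha\geq0$ with $\sum_\alpha b_\alpha=q$ and $\sum_\alpha e_\alpha=r$. Lemma~\ref{lem:inv} gives $\dim\Gamma_r\leq p+\Sigma$. Since $r(d-r)=q^2+\Psi(q,r)$, we obtain
\begin{equation}\label{eq:crfull}
c_r\geq q^2+\Psi(q,r)-\Sigma\,.
\end{equation}
Put $t=2q/h$, so that $kt=q^2$ and $k/t=h^2/4$. We distinguish two ranges of $r$.

\emph{Case $r\leq t$.} Here $t$ is a power of two with $t\geq1$, so it is an integer. Write $\Psi(b,e)=\kappa e^2-(b-he/2)^2$ with $\kappa=h^2/4-1\geq3$. A term of $\Sigma$ with $e_\alpha=0$ equals $1-b_\alpha^2\leq0$. If exactly $\ell'\geq1$ of the $e_\alpha$ are positive, then $\sum_\alpha e_\alpha^2\leq r^2-(\ell'-1)$. The sum is thus at most $\ell'+\kappa(r^2-\ell'+1)$, and so $\Sigma\leq1+\kappa r^2$. Eq.~\eqref{eq:crfull} now gives
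\begin{equation}
c_r\geq p-\Big(q-\frac{hr}2\Big)^2=p-\frac kt(t-r)^2\geq p-(k-r)(t-r)\,,
\end{equation}
where the last step uses $r\leq t\leq k$. On the other hand, Lemma~\ref{lem:any} applied to $V_\Cbb\subseteq\mathrm M_k$, together with $m<kt$, gives
\begin{equation}
\dim V^{(r)}<r(k-r)+rt=q^2-(k-r)(t-r)\,.
\end{equation}
Both sides are integers and $p=q^2-1$, so Eq.~\eqref{eq:goal} follows.

\emph{Case $t<r\leq k$.} We show that $\Sigma\leq1+\Psi(q,r)$. By Eq.~\eqref{eq:crfull}, this gives $c_r\geq p\geq m$, which implies Eq.~\eqref{eq:goal}. For $\ell=1$ the sum defining $\Sigma$ equals $1+\Psi(q,r)$, so let $\ell\geq2$. With $x_\alpha=b_\alpha/q$ and $y_\alpha=e_\alpha/r$, expanding the squares and using $hq=2k$ gives
\begin{equation}\label{eq:kac}
\Psi(q,r)-\sum_\alpha\Psi(b_\alpha,e_\alpha)=q\Big(\frac{hr}2-q\Big)\Big(1-\sum_\alpha x_\alpha^2\Big)+r(k-r)\Big(1-\sum_\alpha y_\alpha^2\Big)+kr\sum_\alpha(x_\alpha-y_\alpha)^2\,.
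\end{equation}
Identities of this kind come from the theory of quiver representations~\cite{kac,cb}, where $-\Psi$ is the quadratic form of the quiver with $h$ parallel arrows.

The last two terms in Eq.~\eqref{eq:kac} are nonnegative. The number $hr/2-q$ is positive because $r>t$. It is an even integer because $h/2$ and $q$ are even, so it is at least $2$. Moreover, $1\leq b_\alpha\leq q-1$ implies $1-\sum_\alpha x_\alpha^2=\sum_\alpha b_\alpha(q-b_\alpha)/q^2\geq\ell(q-1)/q^2$. The first term is therefore at least $2\ell(q-1)/q\geq\ell$. Hence $\sum_\alpha[1+\Psi(b_\alpha,e_\alpha)]\leq\Psi(q,r)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $m=\min\{M,N,q^2\}$, so that $\FC\leq m$ always holds. The Pauli strings on the measured qubits form a basis of $\WC_{\rm all}$. By Proposition~\ref{prop:full}, there are $m$ such strings $P_i$ and $m$ elements $A_j\in\VC$ for which $\det(\Tr[P_iUA_jU^\dagger])_{i,j=1}^m$ is not identically zero in $U$. This proves the statement on Pauli strings. It also shows that $\det(\Tr[O_iUA_jU^\dagger])_{i,j=1}^m$ is a nonzero real analytic function of $(U,O_1,\dots,O_M)\in\mathrm U(d)\times\WC_{\rm all}^M$. This function is therefore nonzero almost everywhere.
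\end{proof}

\section{QELMs without hidden qubits}

\subsection{An encoding for which the bound is not attained}\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
In both cases $h\geq2$. Let $t\geq1$ be an integer with $ht\leq q$, and let $H$ be diagonal with the simple eigenvalues
\begin{equation}
0,\ 1,\ \dots,\ d-t-1\qquad\text{and}\qquad3d,\ 3^2d,\ \dots,\ 3^td\,.
\end{equation}
Let $T$ be the span of the last $t$ eigenvectors. The positive frequencies are of three kinds:
\begin{itemize}
\item the integers $1,\dots,d-t-1$;
\item the numbers $3^ad-i$, with $1\leq a\leq t$ and $0\leq i<d-t$;
\item the numbers $(3^a-3^b)d$, with $1\leq b<a\leq t$.
\end{itemize}
Those of the second kind are distinct and exceed $2d$, and the only multiples of $d$ among them are odd multiples. Those of the third kind are distinct even multiples of $d$. Since $|+\rangle^{\otimes n}$ overlaps every eigenvector,
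\begin{equation}\label{eq:count}
N=|\Omega|=2(d-t)-1+2t(d-t)+t(t-1)=2td+2d-t^2-3t-1\,.
\end{equation}
If $|\omega|$ is of the second or third kind, then $\hat\rho_\omega$ is a multiple of a matrix unit $|u\rangle\langle v|$ with $|u\rangle\in T$ or $|v\rangle\in T$.

Now fix any reservoir, and write $\Cbb^d=\Cbb^q\otimes\Cbb^h$, where the first factor is measured. Every vector has Schmidt rank at most $h$, so $U_RT\subseteq T'\otimes\Cbb^h$ for some $T'\subseteq\Cbb^q$ of dimension $ht$. Let $\Pi$ project onto $T'^\perp$. For each of the matrix units above, the reduced operator $X=\Tr_{\Cbb^h}[U_R|u\rangle\langle v|U_R^\dagger]$ satisfies $\Pi X\Pi=0$. Such $X$ form a space of dimension $q^2-(q-ht)^2$, and only $2(d-t)-1$ other frequencies remain. Since $\FC$ is at most the dimension spanned by the reduced states,
\begin{equation}\label{eq:loss}
\FC\leq q^2-(q-ht)^2+2(d-t)-1\,.
\end{equation}

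For (a) we have $d=8^j$, $q=4^j$ and $h=2^j$, and we take $t=2^{j-1}$. Then $2td=q^2$ and $t^2+3t+1\leq2d$, so Eq.~\eqref{eq:count} gives $|\Omega|\geq q^2$. Since $ht=q/2$, Eq.~\eqref{eq:loss} gives $\FC\leq3q^2/4+2d=(3/4+2^{1-j})q^2$.

For (b) we have $h=2$, and we take $t=1$. Then $|\Omega|=4d-5<d^2/4=q^2$ for $d\geq16$, while Eq.~\eqref{eq:loss} gives $\FC\leq4d-7$.
\end{proof}

\subsection{Saturation for few observables and for local encodings}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Put $m=\min\{M,N^*\}$. If $\IC\in\VC$ and all observables are traceless, then $\IC$ lies in the kernel of the form for every reservoir. Hence $\FC\leq m$ in all cases.

Let $W$ be the span of the non-identity observables, so that $\IC\notin W$ and $\mu=1$. If $\IC$ is not one of the observables, choose $V\subseteq\VC$ of dimension $m$ with $\IC\notin V$. This is possible by the definition of $N^*$. If $\IC$ is one of the observables, choose $V\subseteq\VC_0$ of dimension $m-1$ and use Eq.~\eqref{eq:split} as in Appendix~\ref{app:two}. In both cases $\IC\notin V$ and $\dim V\leq\dim W$. By Proposition~\ref{prop:mu}, it remains to verify Eq.~\eqref{eq:theta} with $\theta=1/9$ in general, and with $\theta=1$ in cases (a) and (b).

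For $1\leq r<d/3$, let $V^{(r)}$ consist of the $A\in V$ that have an eigenvalue $\lambda(A)$ of multiplicity $d-r$. For $d/3\leq r\leq2d/3$, let it consist of the $A\in V$ that have a spectral subspace of dimension $r$. These sets form a spectral cover. Indeed, a nonzero $A\in V$ is not scalar, so it is covered if some multiplicity is at least $d/3$. If all multiplicities are below $d/3$, adding eigenspaces one at a time produces a spectral subspace with dimension in $[d/3,2d/3]$. The right-hand side of Eq.~\eqref{eq:theta} satisfies
\begin{equation}\label{eq:rhs}
\frac{r(d-r)}2\geq\frac{rd}3\quad\text{for }r<\frac d3\,,\qquad\qquad\frac{r(d-r)}2\geq\frac{d^2}9\quad\text{for }\frac d3\leq r\leq\frac{2d}3\,.
\end{equation}

\emph{General bound.} For $r<d/3$, the semialgebraic map $A\mapsto A-\lambda(A)\IC$ is injective on $V^{(r)}$, because $\IC\notin V$. Its values are Hermitian matrices of rank $r$, so $\dim V^{(r)}\leq2rd$. For the other $r$ we use $\dim V^{(r)}\leq d^2$. By Eq.~\eqref{eq:rhs}, $\theta=1/9$ is admissible.

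\emph{Case (a).} Here $\dim V^{(r)}\leq m\leq(d-1)/2\leq r(d-r)/2$ for every $r$.

\emph{Case (b).} Let $\mathcal T\subseteq\mathrm M_k$ be the complex span of the $3^{n_a}$ Pauli strings in $\{I,X,Y\}^{\otimes n_a}$. We claim that all $\rho(x)$ lie in $G\mathcal TG^\dagger$ for one invertible matrix $G$. A pure state with no vanishing amplitude equals $G|+\rangle^{\otimes n_a}$ with $G$ diagonal and invertible. This $G$ commutes with the encoding unitary, which maps $|+\rangle\langle+|^{\otimes n_a}$ into $\mathcal T$. For a product state we take $G=\bigotimes_jG_j$. If the $j$-th factor of $\rho_0$ has diagonal entries $a$ and $1-a$ with $0<a<1$, we set $G_j=\operatorname{diag}(\sqrt a,\sqrt{1-a})$. Otherwise that qubit stays in a computational basis state, and we let $G_j$ be the Hadamard gate. This proves the claim.

Thus $\VC\subseteq S:=(G\mathcal TG^\dagger)\otimes|0\rangle\langle0|$. Since $n_a\geq8$, we have $3^{n_a}\leq k^2/9$. In particular $\dim V\leq d^2/9$, which settles the range $d/3\leq r\leq2d/3$.

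Let $r<d/3$. Multiplication by $G$ and $G^\dagger$ preserves ranks, so Lemma~\ref{lem:coh} applied to $\mathcal T$ gives $\dim S_{\leq r}\leq2\cdot3^{n_a}r/k\leq2rk/9$. The injective map above sends $V^{(r)}$ to Hermitian elements of the closed cone $(S+\Cbb\IC)_{\leq r}$. Intersecting a closed cone with a linear subspace of codimension at most one lowers its dimension by at most one. Therefore
\begin{equation}
\dim V^{(r)}\leq1+\dim S_{\leq r}\leq1+\frac{2rk}9\leq\frac{rd}3\,,
\end{equation}
where the last step uses $9\leq k\leq d$. Together with Eq.~\eqref{eq:rhs}, this completes the proof.
\end{proof}

\section{QELMs with local reservoirs}\label{app:local}

We first show that the largest expressivity is attained by a short product of Pauli rotations.

\begin{lemma}\label{lem:rot}
Let $m=\FC_{\max}\geq1$. There are $\ell\leq8m$ Pauli strings $P_1,\dots,P_\ell$ and real angles $\phi_1,\dots,\phi_\ell$ such that the reservoir $e^{i\phi_1P_1}\cdots e^{i\phi_\ell P_\ell}$ has $\FC=m$.
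\end{lemma}

\begin{proof}
Choose $m$ of the observables and $m$ elements $A_j\in\VC$ such that
\begin{equation}\label{eq:minor}
\Delta(g)=\det\big(\Tr[O_igA_jg^{-1}]\big)_{i,j=1}^m
\end{equation}
is nonzero at some unitary. The function $\Delta$ is holomorphic on $\mathrm{GL}_d(\Cbb)$ and invariant under rescaling of $g$. It is therefore nonzero on a dense open subset of $\mathrm{SL}_d(\Cbb)$.

Every element of $\mathrm{SL}_d(\Cbb)$ is a product $\prod_{i=1}^4(\IC+X_i)$ with $X_i^2=0$~\cite{wangwu}. We need this only on a dense set, where it can be seen directly. Let $g$ be diagonalizable with eigenvalues $z_1,\dots,z_d$, and suppose that $a_j=z_1\cdots z_j\neq\pm1$ for $j<d$. In an eigenbasis,
\begin{equation}
g=\operatorname{diag}(a_1,a_1^{-1},a_3,a_3^{-1},\dots,a_{d-1},a_{d-1}^{-1})\cdot\operatorname{diag}(1,a_2,a_2^{-1},\dots,a_{d-2},a_{d-2}^{-1},1)\,.
\end{equation}
Each block $\operatorname{diag}(a,a^{-1})$ is similar to $\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ with $c=a+a^{-1}-2$. Hence each of the two diagonal matrices is a product of two factors of the required form.

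Take such a product with $\Delta\neq0$, and put $g(\tau)=\prod_{i=1}^4(\IC+\tau X_i)$. Both $g(\tau)$ and $g(\tau)^{-1}$ are polynomials of degree at most $4$ in $\tau$. Thus $\Delta(g(\tau))$ is a nonzero polynomial of degree at most $8m$. As $g(0)=\IC$, the Taylor series of $X\mapsto\Delta(e^X)$ on the traceless matrices has a nonzero homogeneous term of some degree $\ell\leq8m$.

That term is $(\partial_X^\ell\Delta)(\IC)/\ell!$, where $(\partial_X\Delta)(g)=\frac{\mathrm d}{\mathrm d\tau}\Delta(ge^{\tau X})|_{\tau=0}$ is complex linear in $X$. Expanding $X$ in Pauli strings, we find $P_1,\dots,P_\ell$ with
\begin{equation}
0\neq(\partial_{iP_1}\cdots\partial_{iP_\ell}\Delta)(\IC)=\frac{\partial^\ell}{\partial\phi_1\cdots\partial\phi_\ell}\,\Delta\big(e^{i\phi_1P_1}\cdots e^{i\phi_\ell P_\ell}\big)\Big|_{\bm\phi=0}\,.
\end{equation}
Hence $\Delta$ is nonzero at this product for some real angles.
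\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The case $\FC_{\max}=0$ is trivial, so let $m=\FC_{\max}\geq1$. For both families of reservoirs, the minor $\Delta(U_R)$ of Eq.~\eqref{eq:minor} is a real analytic function on a connected parameter manifold. It therefore suffices to realize the reservoir of Lemma~\ref{lem:rot}, up to a phase, for one choice of the parameters.

Consider a rotation $e^{i\phi P}$. For $j=1,\dots,n-2$ in turn, a Clifford gate on qubits $j$ and $j+1$ conjugates the current Pauli string into one that acts trivially on qubit $j$. The rotation then becomes a single gate on the last two qubits, after which the Clifford gates are undone. These $2n-3$ gates act on the bonds $1,2,\dots,n-1,\dots,2,1$. They fit into $2n$ brickwork layers, with all other gates equal to the identity. Thus $8m$ rotations need at most $16nm$ layers, and any further layers can be set to the identity.

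Up to a phase, every two-qubit gate equals $e^{i(\alpha X\otimes X+\beta Y\otimes Y+\gamma Z\otimes Z)}$ multiplied on both sides by single-qubit gates~\cite{kraus}. Each of the three commuting factors is conjugate to a $Z\otimes Z$ rotation by single-qubit gates. One brickwork layer is therefore a product of three Ising steps with couplings only and four layers of single-qubit gates. By the $Z$--$X$--$Z$ Euler decomposition, each of the latter takes three Ising steps with fields only. Hence $15$ steps reproduce one layer, and $240nm$ steps suffice.
\end{proof}

\end{document}
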